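# A Sharp Dissipation Threshold Between Thermodynamic and Quantum Parallelism in the Query Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermal noise has been proposed as a source of computational parallelism, and as a classical counterpart of quantum parallelism. We compare the two for black-box decision problems, modelling a thermodynamic computer as a driven Markov jump process that reads its input at unit rate. Suppose that one run takes time $T$, errs with probability at most $\epsilon<1/2$, and produces entropy $\Sigma$. We prove that there is a sharp threshold at $\Sigma_c=(1-\epsilon)\ln[(1-\epsilon)/\epsilon]$. If $\Sigma$ is any fixed amount below $\Sigma_c$, a quantum computer solves the same problem with $O(\sqrt{T\Sigma})$ queries. At any fixed amount above $\Sigma_c$, there are promise problems that require $\Omega(T/\log T)$ quantum queries. For $\epsilon=1/3$ the threshold is two thirds of the Landauer cost of one bit. On these problems the thermodynamic computer has energy–delay product $O(T)$, while every classical or quantum circuit advanced by a Brownian clock needs $\Omega(T^2/\log^2T)$.

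*Introduction.—*A noisy device carries a whole probability distribution forward while occupying only one state at a time. Duffield, Aifer, Crooks, Ahle and Coles [1] used this fact to read the matrix exponential $e^{-A\tau}$ from an equilibrium correlation function. They named the effect thermodynamic parallelism, hypothesized that it explains the advantages of thermodynamic computing [2] in general, and set it beside quantum parallelism. Two questions follow. Does noise give an advantage over every conventional algorithm for some problem? And is thermodynamic parallelism only a special case of the quantum kind?

Time alone cannot decide either question in a black-box model, because a digital computer can simulate the noise query for query. Dissipation must also be counted. Building on Bennett's Brownian computers [3], Perlner and Liu [4] argued that an undriven random search matches the energy–time cost of Grover's algorithm. Rolandi et al. [5] bounded the energy–delay product of Langevin algorithms by the transport distance to a prescribed final distribution. Meier and Yamasaki [6] exhibited oracle problems on which quantum computers use exponentially less energy than classical ones.

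Quantum algorithms also accelerate reversible Markov chains and slow annealing quadratically, given a coherent initial state [7–9]. Recent work extends this to some nonreversible chains [10]. Together these results suggest that a nearly reversible thermal process can always be accelerated quantumly.

Here we determine how much irreversibility this suggestion tolerates. The answer is an explicit constant, independent of the size of the machine. Below it, every thermodynamic computer has a quadratic quantum speedup. Just above it, the speedup can collapse to a logarithm. Complete proofs are in the Supplemental Material.

*Thermodynamic computers.—*The input is a string $z$ over a finite alphabet. A *thermodynamic computer* is a Markov jump process on a finite set of states, with an initial distribution $\rho_0$ that does not depend on $z$. Each of its finitely many channels $e$ joins two states $e_-$ and $e_+$. It has a rate $W_e^+(t)$ from $e_-$ to $e_+$ and a rate $W_e^-(t)$ back. The rates are bounded and piecewise continuous.

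A channel is either *free*, with rates independent of $z$, or it *reads* a single letter $z_i$, on which both of its rates may depend. Let $W_i(s;a)$ be the total rate of leaving state $s$ through channels that read letter $i$, when $z_i=a$. We fix the unit of time by requiring

$$\sum_i\max_a W_i(s;a)\le 1\quad\text{for all states }s\text{ and all times.}\tag{1}$$

Free channels may be arbitrarily fast. No detailed balance or spectral gap is assumed. The answer is a function of the state at time $T$.

The entropy production, in units of $k_B$, is the usual one [11]:

$$\Sigma=H(\rho_T)-H(\rho_0)+\Big\langle\sum_{\text{jumps}}\ln\frac{\text{rate of the jump}}{\text{rate of its reverse}}\Big\rangle .\tag{2}$$

Here $H$ is the Shannon entropy, and all channels contribute. Error probability and entropy production are taken in the worst case over allowed inputs.

This model contains the discrete-state version of the algorithm of Ref. [1]. Define

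$$(B\phi)_e=\sqrt{W_e^+}\,\phi(e_-)-\sqrt{W_e^-}\,\phi(e_+),\qquad A=B^\intercal B .\tag{3}$$

Suppose the rates are constant and in detailed balance with $\pi$. Let $x_s$ be the indicator of state $s$ divided by $\sqrt{\pi_s}$. Then at equilibrium $\langle x(t+\tau)x(t)^\intercal\rangle=e^{-A\tau}$.

*The threshold.—*Write $Q(f)$ for the number of quantum queries needed to evaluate a Boolean function $f$ with error $1/3$. The function may be partial.

**Theorem 1.** *Fix $0<\epsilon<1/2$ and $\eta>0$, and let*

$$\Sigma_c(\epsilon)=(1-\epsilon)\ln\frac{1-\epsilon}{\epsilon}.\tag{4}$$

*The implied constants below depend only on $\epsilon$ and $\eta$.*

*(a) If a thermodynamic computer evaluates $f$ in time $T$, with error at most $\epsilon$ and $\Sigma\le\Sigma_c-\eta$, then $Q(f)=O(\sqrt{T\Sigma})$.*

*(b) For every large integer $r$ there is a partial function $f_r$, with input length and alphabet size polynomial in $r$, such that $Q(f_r)=\Omega(r^2/\log r)$. A thermodynamic computer with polynomially many states evaluates $f_r$ in time $T=\Theta(r^2)$, with error at most $\epsilon$ and $\Sigma\le\Sigma_c+\eta$.*

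Part (b) is within a logarithm of the largest possible gap. A classical simulator can propose letter $i$ at rate $\max_aW_i(s;a)$, read it, and accept a jump with the appropriate probability. By Eq. (1) it makes at most $T$ queries on average.

*Thermodynamic parallelism.—*The two kinds of parallelism propagate different objects. The thermal device propagates the distribution $\rho_t$. A quantum computer can cheaply propagate the solution of $\dot\phi=-A(t)\phi$ with $\phi_0=\sqrt{\rho_0}$. The two are related by

$$\phi_T(s)=\sqrt{\rho_T(s)}\;\big\langle e^{-\sigma/2}\big\rangle_s,\tag{5}$$

where $\sigma$ is the entropy produced along a trajectory and the average is over trajectories ending at $s$.

The quantum simulation therefore loses weight wherever the device dissipates. In the worst case all the dissipation occurs on runs that give the correct answer. Their weight then falls from $1-\epsilon$ to $(1-\epsilon)e^{-\Sigma/(1-\epsilon)}$. This equals the weight $\epsilon$ of the wrong answer exactly when $\Sigma=\Sigma_c$.

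That calculation only locates the failure of one simulation. The substance of part (b) is that all quantum algorithms fail at the same point.

*Device construction.—*Take $\epsilon=1/3$. A particle is carried reversibly along a corridor of length $O(r)$ to a junction of two chambers. With probability $1/3$ it finds itself in a chamber over which its distribution is already uniform. With probability $2/3$ it is in a chamber that it only half fills, and it expands freely. This dissipates $\frac23\ln2$ on average. The particle is then carried reversibly along its chamber to an outlet marked $0$ or $1$. The problem is to name the more likely outlet.

We realize the corridors as layers of a random graph with random vertex names. A quantum algorithm can prepare the coherent version of the initial distribution and move it through the whole device. But its amplitudes for the two outlets are equal, since $\frac{2/3}{\sqrt{4/3}}=\frac{1/3}{\sqrt{1/3}}$. The remaining amplitude is tied to the random structure of the junction. We prove that this part cannot reach either end of the device much faster than by diffusion.

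*Complexity.—*Following Refs. [3,4], a *clocked computer* is a reversible classical or quantum circuit with $q$ queries, whose program counter is a jump process on $0,\dots,q$ of total rate at most one. A forward jump performs the next query step and a backward jump undoes it. The computer answers only if the counter is at $q$ at the final time. We charge it only for the entropy produced by the counter, which favors it in the comparison. The *energy–delay product* of either kind of computer is its time multiplied by its entropy production.

**Corollary 2.** *Under the hypotheses of Theorem 1(a), a clocked quantum computer evaluates $f$ with energy–delay product $O(T\Sigma)$. For the functions $f_r$, the thermodynamic computer has energy–delay product $O(r^2)$. Every clocked computer with error at most $\epsilon$, classical or quantum, needs $\Omega(r^4/\log^2r)$.*

Equation (2) covers one run and does not include a reset. The computer for $f_r$ holds $O(\log r)$ bits, so erasing it afterwards changes the comparison by only a logarithmic factor.

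*Discussion.—*In this model thermodynamic parallelism gives an unconditional advantage over clocked circuits. Below $\Sigma_c$, quantum circuits match it. Above $\Sigma_c$, a single free expansion can take it beyond them.

The result has limits. It concerns queries, and $f_r$ is a constructed promise problem. It gives no speedup in time alone, and it does not settle the cost of dense matrix exponentials on Langevin hardware. We have not determined the behavior exactly at $\Sigma_c$, whether the logarithm in part (b) is needed, or whether a total function shows the same gap.

---

# Supplemental Material

## Overview

The proofs are arranged as follows:

- Quantum Simulation Below the Threshold, which proves Theorem 1(a)
- The Corridor Problem
- Dissipation of the Thermodynamic Algorithm
- Removing the Vertex Names
- The Infinite Corridor
- Decoupling of Distant Layers
- Symmetry of the Two Outlets
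- Finite Size, which completes Theorem 1(b)
- Comparison with Clocked Computers, which proves Corollary 2

## Quantum Simulation Below the Threshold

Let $\phi$ solve $\dot\phi=-B^\intercal B\phi$ with $\phi_0=\sqrt{\rho_0}$.

**Lemma 1.** *We have $0\le\phi_T(s)\le\sqrt{\rho_T(s)}$. Every set $E$ of states with $p=\rho_T(E)>0$ satisfies $\sum_{s\in E}\phi_T(s)^2\ge p\,e^{-\Sigma/p}$.*

*Proof.* Let $\mathbb P$ be the law of the trajectory, including the channels used. Let $\mathbb P^\dagger$ be the law of the time-reversed protocol started from $\rho_T$, read backwards. Its path weight is obtained from that of $\mathbb P$ by replacing $\rho_0(s_0)$ with $\rho_T(s_T)$ and each jump rate with its reverse. Thus $\sigma=\ln(d\mathbb P/d\mathbb P^\dagger)$ has mean $\Sigma$.

The diagonal entries of $-B^\intercal B$ are minus the escape rates. Each channel contributes $\sqrt{W_e^+W_e^-}$ off the diagonal. The Dyson series therefore gives

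$$\sqrt{\rho_T(s)}\,\phi_T(s)=\int_{s_T=s}\sqrt{d\mathbb P\,d\mathbb P^\dagger},$$

which is Eq. (5). It also gives $\phi_T(s)=0$ when $\rho_T(s)=0$.

Both measures assign mass $\rho_T(s)$ to $\{s_T=s\}$, so Cauchy–Schwarz yields the first claim. Jensen's inequality applied to Eq. (5) gives

$$\sum_s\rho_T(s)\ln\frac{\rho_T(s)}{\phi_T(s)^2}\le\Sigma .$$

Every term is nonnegative. Keep the terms with $s\in E$ and apply the log-sum inequality. ∎

We use the following form of Theorem 4.1 of Ref. [12]. Let $\Psi_z$ be unit vectors, and suppose that for all allowed inputs $z,y$,

$$1-\langle\Psi_z,\Psi_y\rangle=\sum_{i:\,z_i\ne y_i}\langle u_{z,i},v_{y,i}\rangle,\qquad \sum_i\|u_{z,i}\|^2\le L,\qquad \sum_i\|v_{y,i}\|^2\le L.\tag{S1}$$

Then $\Psi_z$ can be prepared to any fixed accuracy with $O(1+L)$ queries.

Our target is the standard isometric dilation of the evolution,

$$\Psi_z=\phi_z(T)\oplus\sqrt2\,\big(B_z(t)\phi_z(t)\big)_{0\le t\le T}.$$

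It is a unit vector because $\frac d{dt}\|\phi\|^2=-2\|B\phi\|^2$. There are finitely many inputs, so all the vectors used here lie in finite-dimensional spaces. Differentiating $\langle\phi_z,\phi_y\rangle$ gives

$$1-\langle\Psi_z,\Psi_y\rangle=\int_0^T\!\Big[\langle B_z\phi_z,(B_z-B_y)\phi_y\rangle+\langle(B_y-B_z)\phi_z,B_y\phi_y\rangle\Big]dt.\tag{S2}$$

Let $B_{i,a}$ be the block of $B$ formed by the channels that read letter $i$, when that letter equals $a$. Only blocks with $z_i\neq y_i$ contribute to Eq. (S2).

Let $R_i$ be diagonal with entries $\sqrt{\max_aW_i(s;a)}$. Since $\|B_{i,a}\phi\|^2\le2\|R_i\phi\|^2$, we can write $B_{i,a}=C_{i,a}R_i$ with $\|C_{i,a}\|^2\le2$. Equation (1) gives $\sum_i\|R_i\phi\|^2\le\|\phi\|^2\le1$.

Put $J_{z,i}=B_{i,z_i}\phi_z$. Then $\sum_i\int\|J_{z,i}\|^2dt\le2T$. Lemma 1, with $E$ the set of all states, bounds the same quantity by $(1-\|\phi_T\|^2)/2\le\Sigma/2$. It is therefore also at most $\sqrt{T\Sigma}$.

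For $\lambda>0$, define functions of time by

$$u_{z,i}=\big(\lambda C_{i,z_i}^\intercal J_{z,i},\ \lambda^{-1}R_i\phi_z,\ \sqrt2J_{z,i}\big),\qquad v_{y,i}=\big(\lambda^{-1}R_i\phi_y,\ \lambda C_{i,y_i}^\intercal J_{y,i},\ -\sqrt2J_{y,i}\big).$$

Expanding Eq. (S2) shows that these satisfy Eq. (S1) with $L=\lambda^2\Sigma+T/\lambda^2+2\sqrt{T\Sigma}$. Optimizing $\lambda$ gives $L=4\sqrt{T\Sigma}$.

Now measure $\Psi_z$. If a state $s$ is found in the first summand, report its answer. Otherwise abstain. By Lemma 1 the wrong answer has probability at most $\epsilon$. The correct answer has probability at least

$$(1-\epsilon)e^{-\Sigma/(1-\epsilon)}\ge\epsilon+\epsilon\eta .$$

A majority vote over a constant number of sufficiently accurate preparations evaluates $f$.

If $f$ is not constant, two of the states $\Psi_z$ are at trace distance at least $\epsilon\eta$. Equation (S1) then forces $L\ge(\epsilon\eta)^2/2$, so $O(1+L)=O(L)$. This proves Theorem 1(a).

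## The Corridor Problem

From now on $\epsilon\in(0,1/2)$ is rational. The general case is recovered at the end of the next section. As in the glued-trees problem [13], the input is a layered graph with random names.

There are $m=4r+2$ layers, numbered $0,\dots,4r+1$. Layers $0,\dots,2r$ form the lower half and the rest form the upper half. Edges between layers $2r$ and $2r+1$ are *middle edges*. Layers $0,2r,2r+1,4r+1$ are *marked*. Layers $r$ and $3r+1$ are *cut layers*. Each cut layer is at distance $r$ from the nearest marked layers.

Lower vertices have type $\mathsf s$ or $\mathsf d$, and upper vertices have type $0$, $1$ or $*$. For the answer $b\in\{0,1\}$ and a small $\zeta>0$, define a joint law $\mu$ of a lower and an upper type:

| | $b$ | $1-b$ | $*$ |
|---|---|---|---|
| $\mathsf s$ | $(1-\epsilon)\zeta^2$ | $\epsilon\zeta^2$ | $0$ |
| $\mathsf d$ | $(1-\epsilon)(1-2\epsilon)\zeta^2/\epsilon$ | $0$ | the remainder |

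Its marginals include

$$\mu(\mathsf s)=\zeta^2,\qquad\mu(b)=\frac{(1-\epsilon)^2}{\epsilon}\zeta^2,\qquad\mu(1-b)=\epsilon\zeta^2.\tag{S3}$$

The types $\mathsf d$ and $*$ hold almost all the mass. They hide the sizes of the others.

A *hidden state* $h=(\ell,\tau,U)$ consists of a layer, a type belonging to that half, and a two-element set $U\subset\{1,2,3,4\}$ of colors that lead upwards. Its weight is $\pi(h)=\mu(\tau)/6m$. For each color $c$, define a transition matrix $K_c$ as follows:

- If $c\in U$, go up one layer and choose the new $U$ uniformly among the sets not containing $c$.
- If $c\notin U$, go down one layer and choose the new $U$ uniformly among the sets containing $c$.
- Keep the type, except across a middle edge, where the new type is drawn from $\mu$ conditioned on the old one.
- If the step would leave the range of layers, keep $h$ unchanged.

Each $K_c$ is reversible with respect to $\pi$.

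Let $1/\zeta$ be an integer. There is an $n_0=O(m/\zeta^2)$, the same for both values of $b$, such that every $n_0\pi(h)K_c(h,h')$ is an even integer. Let $n$ be a multiple of $n_0$. Take a set $V$ of $n$ vertices, of which $n\pi(h)$ have hidden state $h$.

Independently for each color, choose a perfect matching $g_c:V\to V$. It is uniform among those in which exactly $n\pi(h)K_c(h,h')$ vertices of state $h$ have a partner of state $h'$, for all $h,h'$.

Some vertices carry a visible *label*:

- Type $\mathsf s$ vertices of layer $0$ have label $\mathsf s$. They form the source $V_s$, of size $n_s=n\zeta^2/m$.
- Layers $2r$ and $2r+1$ have labels $\mathsf L$ and $\mathsf U$.
- Vertices of type $0$ or $1$ in the last layer are labelled by their type.

Give the source vertices the names $1,\dots,n_s$ and the other vertices the names $n_s+1,\dots,n$, both in uniformly random order. The input letter $z_a$ lists the label of the vertex named $a$, and the name and label of its neighbor of each color.

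The domain of $f_r$ consists of all inputs that can arise in this way, and its value is $b$. The next section shows that this is well defined. The parameters $1/\zeta$ and $n$ will be fixed polynomials in $r$.

## Dissipation of the Thermodynamic Algorithm

We first move a particle along a line with little dissipation.

**Lemma 2.** *Let $K\ge2$ and $T_0=12K^2m^2\ln K$. On a path of $m\ge2$ sites, give the first site weight $Z_{\rm in}=mK^{1-t/T_0}$, the last site weight $Z_{\rm out}=mK^{t/T_0}$, and the others weight one. A particle starts at the first site and jumps to each neighbor at rate $1/2$ divided by the weight of its site. At time $T_0$, both its probability of not being at the last site and its entropy production are at most*

$$\eta_K=2/K+4\ln K\,\sqrt{2/K}.$$

*Proof.* Let $\bar\pi_t$ be the normalized weights and $Z\le3mK$ their sum. For any function $F$,

$$\mathrm{Var}_{\bar\pi}F\le m\sum_j(F_{j+1}-F_j)^2=2mZ\,\mathcal E(F),$$

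where $\mathcal E$ is the Dirichlet form. The spectral gap is therefore at least $g=1/(6Km^2)$. Also $|\partial_t\ln\bar\pi|\le\kappa:=2\ln K/T_0=g/K$.

The divergence $\chi^2=\sum\rho^2/\bar\pi-1$ obeys

$$\tfrac d{dt}\chi^2\le-2g\chi^2+\kappa(1+\chi^2)\le-g\chi^2+g/K .$$

Initially $\chi^2\le2/K$, so this bound holds throughout. The last site finally has equilibrium weight at least $1-2/K$, which gives the first claim. For the second, with $D$ the relative entropy,

$$\Sigma=D(\rho_0\|\bar\pi_0)-D(\rho_{T_0}\|\bar\pi_{T_0})-\int\sum(\rho-\bar\pi)\,\partial_t\ln\bar\pi\,dt\le\frac2K+\kappa T_0\sqrt{\frac2K}.\qquad∎$$

The computer for $f_r$ has two kinds of state. A *vertex state* is a name and a label. An *edge state* is a color together with an unordered pair of names, each with its label. We omit edge states whose two labels both lie in $\{\mathsf s,0,1\}$. Every state carries a stage flag $1$ or $2$, except that the middle edges, with labels $\mathsf L$ and $\mathsf U$, are shared by both stages.

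A channel joins a vertex state named $a$ to each edge state of its stage that contains it. The channel reads $z_a$, and is open only if $z_a$ confirms that edge. Its rate is $1/4$ from vertex to edge and $1/2$ from edge to vertex, each divided by the weight of the state being left. All weights are at least one, so Eq. (1) holds.

The particle starts uniformly on the source with flag $1$. There are two stages, each lasting $T_0$:

1. Only channels at vertex states with flag $1$ and label other than $\mathsf U$ operate. Source vertices have weight $Z_{\rm in}$ and middle edges have weight $Z_{\rm out}$.
2. Only channels at vertex states with flag $2$ and label other than $\mathsf L$ operate. Middle edges have weight $Z_{\rm in}$, and vertices labelled $0$ or $1$ have weight $Z_{\rm out}$.

All other weights are one. The output is $1$ if the final state is a vertex labelled $1$, and is $0$ otherwise.

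Call each layer a *site*, and likewise each set of edges between consecutive layers. Every vertex has two upward and two downward colors. So in each stage the site performs exactly the process of Lemma 2, whatever the graph. Any probability left in the lower half after stage 1 is frozen.

The same regularity keeps the stage 1 distribution uniform over the type $\mathsf s$ states within each site. Given that the particle is on a middle edge at the end of stage 1, the upper endpoint therefore has type $b$ with probability $p_b=1-\epsilon$. It has type $1-b$ with probability $p_{1-b}=\epsilon$. This type is preserved in stage 2 and is independent of the later sites. Hence the error is at most $\epsilon+2\eta_K$.

Next we bound the entropy production. The initial entropy is $\ln n_s$. Let $p_e$ be the probability of finishing in an edge state. The last term of Eq. (2) equals the corresponding term for the site process, minus $p_e\ln2$.

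A lower site contains $n_s$ reachable states. An upper site contains $n_s\mu(\beta)/\zeta^2$ states of type $\beta$. Both counts are doubled for edge sites, and we count middle edges with the upper sites. The final entropy is thus at most

$$H(\text{site})+\ln n_s+p_e\ln2+\sum_{\beta=0,1}p_\beta\ln\frac{\mu(\beta)}{\zeta^2p_\beta}.$$

By Eq. (S3) the last sum is $\Sigma_c(\epsilon)$. Adding the terms gives

$$\Sigma\le\Sigma_c(\epsilon)+2\eta_K,\qquad T=2T_0=\Theta(r^2).$$

For the $\epsilon$ and $\eta$ of Theorem 1, use this construction with a slightly smaller rational $\epsilon$ and a large constant $K$. This proves the thermodynamic half of part (b). Since the computer outputs $b$ with probability above $1/2$ on every input, $f_r$ is well defined.

## Removing the Vertex Names

We now begin the quantum lower bound. The first step separates an algorithm from the size of the graph.

A *pointer algorithm* has an ordinary quantum workspace and some pointer registers. Each pointer has basis $\{|\bot\rangle\}\cup\{|v\rangle:v\in V\}$ and starts in the empty state $|\bot\rangle$. Between arbitrary workspace unitaries, the algorithm uses the following operations, each possibly controlled by a workspace qubit:

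1. *Swap* two pointers.
2. *Test*: flip a workspace qubit if a pointer is empty, or if two pointers hold the same vertex.
3. *Copy*: exchange $|v,\bot\rangle$ with $|v,v\rangle$.
4. *Move*: send $|v\rangle$ to $|g_cv\rangle$.
5. *Read*: flip a workspace qubit if a pointer holds a vertex with a specified label.
6. *Create*: exchange $|\bot\rangle$ with the uniform superposition $|V\rangle$, or with $|V_s\rangle$.

Each operation acts as the identity on the orthogonal complement of the states mentioned. At the end a workspace qubit is measured. A fixed pointer algorithm can be run on a graph of any size.

We use the compressed permutation oracle [14,15]. A *swap query* to a bijection $\nu$ at address $a$ exchanges $|\bot\rangle$ with $|\nu(a)\rangle$ in a response register. The compressed oracle instead keeps a partial injection $D$, initially empty. Let $\mathsf C_a$ exchange each $|D\rangle$ that is undefined at $a$ with the uniform superposition of its injective extensions to $a$. A compressed query applies $\mathsf C_a$, then the swap with $D(a)$ if it is defined, and then $\mathsf C_a$ again. Inverse queries do the same with $D^{-1}$.

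Theorem 4.2 of Ref. [15] gives the following. Suppose an algorithm makes $q'\le\sqrt N$ controlled queries, in either direction, to a uniformly random bijection between two $N$-element sets. Replacing them with compressed queries changes its acceptance probability by $O(q'/\sqrt N)$.

**Lemma 3.** *For every $q$-query algorithm there is a pointer algorithm with $k=\mathrm{poly}(q)$ operations, at most $8q$ of them moves, with the following property. On each graph, its acceptance probability is within $\mathrm{poly}(q)(n_s^{-1/2}+\zeta)$ of that of the query algorithm averaged over names.*

*Proof.* The bound is trivial if $q$ is not small compared with $\sqrt{n_s}$, so assume that it is. The names are given by two independent random bijections, one for $V_s$ and one for its complement. A name, or the label of a vertex, tells us which one applies.

To answer a query at $a$, load the vertex named $a$ into a pointer by a swap query. Make four copies and move one by each color. Read the five labels, and obtain the four neighboring names by swap queries in the other direction. Add these data to the response register and undo all the other steps. This uses eight moves and $O(1)$ swap queries.

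Fix the graph and replace the two bijections, one at a time, with compressed oracles. Store each $D$ as a list of $O(q)$ pairs sorted by name, keeping the names in the workspace and the vertices in pointers. Finding, extracting and reinserting an entry, by name or by vertex, can be done reversibly with $\mathrm{poly}(q)$ swaps, tests and copies. The swap with a recorded value is then a copy or a workspace operation.

Compression at a vertex becomes a workspace unitary on the extracted name. Compression at a name exchanges an empty extracted pointer with the uniform superposition over the unrecorded vertices of $V_s$, or of $V\setminus V_s$. Replace these superpositions by $|V_s\rangle$ and $|V\rangle$. Each replacement costs $O(\sqrt{q/n_s}+\zeta)$ in norm, and the errors add. The resulting pointer algorithm does not depend on the graph. ∎

Fix this pointer algorithm, and let $P_b(n,\zeta)$ be its acceptance probability averaged over graphs with answer $b$. From here on, varying $n$ and $\zeta$ changes only the graph on which it runs.

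## The Infinite Corridor

Let $\Gamma$ be the group generated by four involutions $g_1,\dots,g_4$ with no other relations. Joining $w$ to $g_cw$ makes $\Gamma$ a 4-regular tree. Let $\Omega$ be the probability space of configurations $\omega$ of hidden states on this tree. The root has law $\pi$, and states propagate across edges of color $c$ according to $K_c$. By reversibility, this law does not depend on the choice of root and is invariant under right translations.

Expose the edges of the finite graph one at a time. Given $j$ exposed edges, consider two distinct vertices of states $h,h'$ whose edges of color $c$ are unexposed. By symmetry they are matched with probability

$$\frac{n\pi(h)K_c(h,h')-j_1}{(n\pi(h)-j_2)(n\pi(h')-j_3)},\tag{S4}$$

where $j_1,j_2,j_3\in\{0,\dots,2j+1\}$ are determined by the exposed pattern.

For a vertex $v$, let $\omega_v(w)$ be the hidden state of $wv$. By Eq. (S4), bounded neighborhoods of two independent uniform vertices converge to independent samples from $\Omega$. So the average over $v$ of any local function $F(\omega_v)$ converges in probability to $\mathbb EF$. Also, each nontrivial element of $\Gamma$ fixes a vanishing fraction of the vertices.

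A *shape* is a partition of the nonempty pointers into *clusters*, with a position $w_i\in\Gamma$ for each pointer $i$. The first pointer in each cluster is placed at the identity. A cluster $C$ and a local function $F$ represent the vector

$$n^{-1/2}\sum_{v\in V}F(\omega_v)\bigotimes_{i\in C}|w_iv\rangle.\tag{S5}$$

The limiting pointer space is

$$\mathcal H_\infty=\bigoplus_{\text{shapes}}\ \bigotimes_{\text{clusters}}L^2(\Omega).$$

The operations act on it as follows:

- Swaps relabel pointers, and a move replaces $w_i$ by $g_cw_i$. The cluster and its function are then translated to put the first pointer at the identity.
- For tests and copies, two pointers are equal exactly when they have the same cluster and the same position.
- A read is $I+(X-I)\otimes\Lambda$. Here $X$ flips the workspace qubit, and $\Lambda$ multiplies by the indicator that $\omega(w_i)$ has the specified label.
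- A create exchanges an empty pointer with a one-pointer cluster carrying the function $1$, or the normalized indicator of the source. It leaves larger clusters unchanged.

These operations are unitary. Let $P_b(\infty,\zeta)$ be the resulting acceptance probability. It is defined for all sufficiently small real $\zeta>0$.

**Lemma 4.** *For fixed $\zeta$, $P_b(n,\zeta)\to P_b(\infty,\zeta)$ as $n\to\infty$.*

*Proof.* Consider tensor products of vectors of the form (S5). For equal shapes, their inner products converge to those in $\mathcal H_\infty$.

Suppose two shapes partition the same pointers differently, into $j$ and $j'$ clusters. A nonzero term in the inner product is determined by one vertex for each block of the join of the partitions. There are at most $(j+j'-1)/2$ such blocks, so the inner product is $O(n^{-1/2})$. If the partitions agree but the positions differ, only fixed points of a nontrivial group element contribute, giving $o(1)$.

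The same counts show that equality of pointers in different clusters or positions has norm $o(1)$. Contracting one pointer of a larger cluster with $|V\rangle$ or $|V_s\rangle$ has norm $O(n^{-1/2})$. Each operation therefore acts on these vectors as in $\mathcal H_\infty$, up to an error that tends to zero in probability. The algorithm has finitely many operations and its acceptance probability is bounded, so the averages converge. ∎

## Decoupling of Distant Layers

This section contains the main estimate. Put $t=8q$ and

$$\delta^2=2\exp\!\big[-(r-2)^2/8t\big].$$

**Lemma 5.** *Start from any hidden state in a cut layer and follow a fixed non-backtracking path of length at most $t$ in the tree. The probability of ending in a marked layer is at most $\delta^2$.*

*Proof.* Stop at the first marked layer, and let $\xi_i=\pm1$ be the successive changes of layer. After an upward step, two of the other three colors lead upwards, and the choice is fresh. The downward case is symmetric. Thus $\mathbb E[\xi_{i+1}\mid\xi_1,\dots,\xi_i]=\xi_i/3$.

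It follows that $\ell_i+\xi_i/2$, for $i\ge1$, is a martingale with increments bounded by $2$. To reach a marked layer it must change by at least $r-2$. Apply Azuma's inequality. ∎

Explore the tree outwards from a vertex $o$, revealing hidden states, and never continue past a vertex in a cut layer. The revealed region is the *cell* of $o$. Let $\mathcal F_o$ be the information revealed. Define $\mathcal F_e$ in the same way by exploring outwards from both endpoints of an edge $e$.

A *short pattern* is an assignment of hidden states to a finite subtree, in which each vertex in a cut layer has at most one neighbor in the subtree. For a finite subtree $D$, let $\mathcal G(D)$ be the linear span of the indicators of short patterns on subtrees of $D$. Let $M_o$ be the event that $o$ lies in a marked layer.

**Lemma 6.** *Let $D$ contain $o$ and lie within distance $t$ of it. For every $F\in\mathcal G(D)$,*

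$$\big\|1_{M_o}\big(F-\mathbb E[F\mid\mathcal F_o]\big)\big\|\le\delta\,\|F\|.$$

The bound holds however large the coefficients of $F$ are. This matters because quantum interference can produce exponentially large coefficients.

*Proof.* Order $D$ as $w_0=o,w_1,\dots$, with each vertex after its parent. Let $e_j$ join $w_j$ to its parent. Revealing states in this order gives the orthogonal martingale decomposition

$$F=\mathbb E[F\mid\omega(o)]+\sum_{j\ge1}\Delta_j .$$

We claim that $\Delta_j$ is $\mathcal F_{e_j}$-measurable. By linearity, take $F$ to be the indicator of one short pattern on a subtree $E$. The Markov property leaves three cases:

- If $E$ avoids $w_0,\dots,w_{j-1}$, then $\Delta_j$ depends only on the states at the ends of $e_j$.
- If $E$ meets these vertices but does not contain $w_j$, then $\Delta_j=0$.
- Otherwise $E$ contains $e_j$. Then $\Delta_j$ is a function of $\omega(w_j)$, multiplied by the indicator that the pattern holds on $E\cap\{w_0,\dots,w_{j-1}\}$. Cut vertices of the pattern are leaves of $E$, so exploration from $e_j$ determines this indicator.

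This proves the claim.

Let $A_j$ be the event that the path from $o$ to the parent of $w_j$, endpoints included, contains a vertex in a cut layer. It is known before step $j$, and it belongs to both $\mathcal F_o$ and $\mathcal F_{e_j}$. Outside $A_j$, the explorations from $o$ and from $e_j$ coincide. Hence

$$F'=\mathbb E[F\mid\omega(o)]+\sum_j1_{A_j^c}\Delta_j$$

is $\mathcal F_o$-measurable.

Conditional expectation is the best $\mathcal F_o$-measurable approximation, also on the event $M_o\in\mathcal F_o$. So it suffices to bound $1_{M_o}(F-F')$. Its terms are orthogonal martingale differences, which gives

$$\|1_{M_o}(F-F')\|^2=\sum_j\mathbb E\big[|\Delta_j|^2\,1_{A_j}\Pr(M_o\mid\mathcal F_{e_j})\big].$$

On $A_j$, the exploration from $e_j$ towards $o$ stops at a cut vertex. The rest of that path is a fresh run of the chain. By Lemma 5 the conditional probability is at most $\delta^2$. Finally, $\sum_j\|\Delta_j\|^2\le\|F\|^2$. ∎

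Define an *ideal read* at position $w$ by replacing $\Lambda$ with

$$\widetilde\Lambda F=\Lambda\,\mathbb E[F\mid\mathcal F_w].$$

The label at $w$ is $\mathcal F_w$-measurable. So $\widetilde\Lambda$ is an orthogonal projection, and the ideal read is unitary. Let $\widetilde P_b(\zeta)$ be the acceptance probability when all reads are ideal.

**Lemma 7.** $|P_b(\infty,\zeta)-\widetilde P_b(\zeta)|\le4k\delta$.

*Proof.* Let $\mathcal W_j\subset\mathcal H_\infty$ be the direct sum, over shapes whose clusters have diameter at most $j$, of the spaces $\bigotimes_C\mathcal G(D_C)$. Here $D_C$ is the subtree of vertices within distance $j$ of every pointer of $C$.

A move sends $\mathcal W_j$ into $\mathcal W_{j+1}$. Swaps, tests and copies preserve $\mathcal W_j$. So do creates, whose functions depend on a single vertex.

Ideal reads also preserve $\mathcal W_j$. Indeed, if $F$ depends only on $D_C$, the Markov property makes $\mathbb E[F\mid\mathcal F_w]$ a function of the part of the cell inside $D_C$. Every possible outcome of that exploration is a short pattern.

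The ideal evolution therefore stays in the tensor product of the workspace with $\mathcal W_t$. Labels occur only in marked layers. By Lemma 6, a real read and an ideal read differ on this space by at most $2\delta$ in operator norm. Replacing reads one at a time, as in Ref. [16], changes the final state by at most $2k\delta$. ∎

## Symmetry of the Two Outlets

Define a symmetric matrix $S$ on the five types. For a lower type $\alpha$ and an upper type $\beta$, set

$$S_{\alpha\beta}=S_{\beta\alpha}=\frac{\mu(\alpha,\beta)}{\sqrt{\mu(\alpha)\mu(\beta)}} .$$

All other entries are zero.

**Lemma 8.** *The probability $\widetilde P_b(\zeta)$ is a polynomial in the entries of $S$ and the five numbers $\sqrt{\mu(\tau)}$, with coefficients independent of $b$ and $\zeta$. Consequently $\widetilde P_0(\zeta)-\widetilde P_1(\zeta)\to0$ as $\zeta\to0$.*

*Proof.* Let $\bar\omega$ be the configuration with the types removed. Its law does not depend on $\mu$, and it determines the vertex set of every cell. Given $\bar\omega$, the types form a Markov chain on the tree that changes only across middle edges.

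Let $\chi_\tau(w)$ be the indicator that $w$ has type $\tau$, divided by $\sqrt{\mu(\tau)}$. If the path from $w$ to $w'$ contains $j$ middle edges, then

$$\mathbb E[\chi_\tau(w)\mid\bar\omega,\ \text{type of }w']=\sum_{\tau'}(S^j)_{\tau\tau'}\,\chi_{\tau'}(w').\tag{S6}$$

Call a function *simple* if it is a finite sum $\sum_{w,\tau}F_{w,\tau}(\bar\omega)\chi_\tau(w)$. Here each $F_{w,\tau}$ must be a local function that is a polynomial in $S$ and $\sqrt\mu$, with coefficients independent of $\mu$.

Equation (S6) shows that the inner product of two simple functions is such a polynomial. Translations preserve simple functions. The created functions are simple, being

$$1=\sum_\tau\sqrt{\mu(\tau)}\,\chi_\tau(w)\qquad\text{and}\qquad\sqrt m\;1[\ell(w)=0]\,\chi_{\mathsf s}(w).$$

Now consider an ideal read at $o$. First condition on $\bar\omega$ and on the types in the cell of $o$. By Eq. (S6), each $\chi_\tau(w)$ becomes a combination of the $\chi_{\tau'}(w')$, where $w'$ is the last cell vertex on the path from $o$ to $w$. Then average over $\bar\omega$ outside the cell. Its conditional law depends on neither the types nor $\mu$. The result is simple, and involves $\chi_{\tau'}(w')$ only when $w'$ is in the cell.

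It remains to multiply by the indicator of the label. The labels $\mathsf L$ and $\mathsf U$ depend only on $\bar\omega$. The labels $\mathsf s$, $0$ and $1$ occur in an end layer, whose cell contains no middle edge. There every $w'$ has the same type as $o$. So the multiplication tests the layer of $o$ and selects one value of $\tau'$. In both cases the function stays simple.

By induction, the ideal state is a finite combination of tensor products of simple functions, with polynomial coefficients. This proves the first claim.

By Eq. (S3),

$$S_{\mathsf s0}=S_{\mathsf s1}=\sqrt\epsilon\qquad\text{for both values of }b.$$

As $\zeta\to0$, we have $S_{\mathsf d*}\to1$, while $S_{\mathsf d0}$, $S_{\mathsf d1}$ and $S_{\mathsf s*}$ tend to zero. Also $\mu(\mathsf d)$ and $\mu(*)$ tend to one, and the other marginals tend to zero. None of these limits depends on $b$. ∎

## Finite Size

So far we have taken $n\to\infty$ and then $\zeta\to0$ with the algorithm fixed. We now bound both errors uniformly over algorithms. The method is polynomial approximation in a size parameter, as in Ref. [17].

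**Lemma 9.** *Let $P=p/g$, where $p$ and $g$ are real polynomials of degree at most $d$ and $g(0)=1$. Let $Y\subset(0,y_1]$ come within $y_1/4d^2$ of every point of $[0,y_1]$. If $|P|\le1$ and $0<g\le1$ on $Y$, then $|P(y)-P(0)|\le8d^2y/y_1$ for $y\in Y$.*

*Proof.* Let $N$ be the maximum of $|p|$ on $[0,y_1]$. Markov's inequality for polynomials gives $|p'|\le2d^2N/y_1$. Hence $N\le1+N/2$, and $|p'|\le4d^2/y_1$. The same holds for $g$. Now use $P(y)-P(0)=p(y)-p(0)+P(y)(1-g(y))$. ∎

First fix $\zeta$ and vary $n$. Write each create as

$$I-|\bot\rangle\langle\bot|-|u\rangle\langle u|+|u\rangle\langle\bot|+|\bot\rangle\langle u|,$$

where $u$ is $V$ or $V_s$, and expand the acceptance probability. It becomes a linear combination, with coefficients independent of the graph, of terms $n^{-i/2}n_s^{-j/2}\mathcal N$ with $i+j=O(k)$. Here $\mathcal N$ counts tuples of $O(k)$ vertices subject to $O(k)$ conditions on equality, adjacency and labels.

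Split each count according to its equality pattern and hidden states. The expectation of each part is a product of falling factorials and $O(k)$ factors of the form (S4).

Put $y=n^{-1/2}$. The weights $\pi(h)$ take at most five values $\pi_\tau$, so for a constant $c_1$ a common denominator is

$$g(y)=\prod_\tau\prod_{j\le c_1k}\big(1-jy^2/\pi_\tau\big)^{c_1k}.$$

Thus $P_b(n,\zeta)=p(y)/g(y)$, where $p$ is a Laurent polynomial of degree $O(k^2)$. It has no negative powers, because $P_b$ stays bounded as $n\to\infty$.

Take $Y=\{n^{-1/2}\}$, where $n$ ranges over the multiples of $n_0$ with $n\ge c_2k^4n_0$. For a large constant $c_2$, Lemma 9 applies, since $n_0\pi_\tau\ge1$. Together with Lemma 4 it gives, for these $n$,

$$|P_b(n,\zeta)-P_b(\infty,\zeta)|=O\big(k^6\sqrt{n_0/n}\big).\tag{S7}$$

Next vary $\zeta$, and make the same expansion in $\mathcal H_\infty$. Each term is a power $(\sqrt m/\zeta)^{j}$ with $j=O(k)$, multiplied by probabilities of label patterns on subtrees of total size $O(k)$. These probabilities are built from the entries of $\mu$ and the conditional probabilities $\mu(\alpha,\beta)/\mu(\tau)$.

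So $P_b(\infty,\zeta)$ is a Laurent polynomial in $\zeta$ of degree $O(k)$, divided by $[\mu(\mathsf d)\mu(*)]^{O(k)}$. It is bounded on an interval $(0,\zeta_1]$ with $\zeta_1$ depending only on $\epsilon$, so there are again no negative powers. Lemma 9 gives

$$|P_b(\infty,\zeta)-P_b(\infty,0^+)|=O(k^2\zeta).\tag{S8}$$

By Lemmas 7 and 8, $|P_0(\infty,0^+)-P_1(\infty,0^+)|\le8k\delta$. Combine this with Lemma 3 and Eqs. (S7) and (S8). The average acceptance probabilities of any $q$-query algorithm on the two input distributions then differ by at most

$$\mathrm{poly}(q)\Big(\zeta+n_s^{-1/2}+\sqrt{n_0/n}+e^{-(r-2)^2/128q}\Big).\tag{S9}$$

The polynomial does not depend on the algorithm.

Choose $1/\zeta$ and $n/n_0$ to be sufficiently large fixed powers of $r$. The first three terms of Eq. (S9) then contribute $o(1)$ for all $q\le r^2$. If $q\le c\,r^2/\ln r$ for a small enough constant $c$, so does the fourth. An algorithm that evaluates $f_r$ with error $1/3$ would make the difference at least $1/3$. Hence $Q(f_r)=\Omega(r^2/\log r)$.

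Since $n=\mathrm{poly}(r)$, the input length, alphabet size and number of machine states are all polynomial in $r$. This completes the proof of Theorem 1(b).

## Comparison with Clocked Computers

A clocked computer with error at most $\epsilon<1/2$ must finish with probability greater than $1/2$. Its counter therefore has mean displacement at least $q/2$.

Let $j_e^\pm$ be the probability fluxes of the counter. Its entropy production rate is $\sum_e(j_e^+-j_e^-)\ln(j_e^+/j_e^-)$, and $\sum_e(j_e^++j_e^-)\le1$. We use the usual speed-limit argument [18]. Cauchy–Schwarz and the inequality $2(a-a')^2/(a+a')\le(a-a')\ln(a/a')$ give

$$\frac q2\le\int_0^T\sum_e|j_e^+-j_e^-|\,dt\le\sqrt{\frac{T\Sigma}{2}}.$$

The circuit itself has bounded error, so $q=\Omega(Q(f))$. Every clocked computer thus has energy–delay product $\Omega(Q(f)^2)$.

Conversely, Lemma 2 drives a counter through $q$ steps in time $O(q^2)$, with constant entropy production and any fixed failure probability. So a clocked quantum computer attains $O(Q(f)^2)$. Inserting the two parts of Theorem 1 proves Corollary 2.
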